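# MINIMAX RATES FOR EMPIRICAL BAYES TWO-ACTION RULES WITH LIMITED ACCESS TO THE CARRIER

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Johns and Van Ryzin [4] studied one-sided empirical Bayes tests with linear loss in the families $e^{-\lambda x}\beta(\lambda)h(x)$ (Case I) and $\lambda^x\beta(\lambda)h(x)$ (Case II). Suppose that the carrier $h$ has $r$ continuous derivatives and that four integrals indexed by $\delta\in(0,2)$ are finite. Their kernel rules then have regret $O(n^{-\delta(r-1)/(2r+1)})$ in Case I and $O(n^{-\delta r/(2r+1)})$ in Case II.

Kernel rules were studied further in [6], [9] and [12], and Karunamuni [5] argued that polynomial rates of this kind are minimax. Liang [8] went below the claimed optimum, obtaining $(\log n)^{3/2}/n$ for a normal mean when the Bayes threshold lies in a known compact interval. Li and Gupta [7] obtained $(\log n)^{3+\epsilon}/n$ in general continuous exponential families. For recent work on the normal problem see [2]. Thus the smoothness of $h$ need not limit the rate when all of $h$ is available.

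The rules of [4] require much less. At the present observation $x$ they use only $v(x)=h'(x)/h(x)$ in Case I and $w(x)=h(x)/h(x+1)$ in Case II, so they evaluate the carrier twice. This matters when $h$ is, for example, a convolution integral with no closed form. We ask how far their rates can be improved by a rule which must serve all $r$-smooth carriers and may evaluate $h$ only $m$ times. The sample space is $(0,\infty)$ throughout.

If $h$ enters only through $v(x)$ or $w(x)$, no improvement is possible. For every $\delta$, both rates of [4] are exactly minimax over the pairs (carrier, prior) whose four integrals are bounded by a sufficiently large constant (Theorem 3).

Our main result allows $m$ evaluations at arbitrary points, chosen sequentially and with randomization. We consider pairs which have their threshold in a known compact interval and satisfy local bounds on smoothness and posterior variance. If the points are chosen without reference to the past observations, the minimax regret has the exact order (Theorems 1 and 2)

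$$
\rho_{n,m}=\begin{cases}
n^{-2\gamma_m/(2r+1)},\quad \gamma_m=\max\{r-1,\ \tfrac{rm}{m+1}\}, & \text{Case I, } m\ge2 \text{ fixed},\\[2pt]
m^{-1}(\log n)^2\,n^{-2r/(2r+1)}+n^{-1}(\log n)^3, & \text{Case I, } m\ge\log n,\\[2pt]
m^{-1}n^{-2r/(2r+1)}+n^{-1}\log n, & \text{Case II, all } m\ge2 .
\end{cases}\tag{1}
$$

Letting the past observations guide the choice of points gains at most a factor of order $\log n$. On this class, (1) has three consequences.

- In Case I, the limiting exponent of [4] as $\delta\to2$ cannot be improved with fewer than $r$ evaluations. The $r$th evaluation improves it, and so does each later one.
- In Case II, no bounded number of evaluations improves the limiting exponent of [4].
- In both cases, order $n^{1/(2r+1)}/\log n$ evaluations are necessary and sufficient to reach the final term in (1).

For fixed $m$, the exponents cannot be improved even in the nonuniform sense used in [4] (Corollary 2.1). We know of no earlier lower bounds for empirical Bayes rules with a limited number of evaluations of $h$.

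Several ideas are borrowed. Interpolation followed by Monte Carlo integration of the residual is due to Bakhvalov [1], as is the use of random inputs against randomized algorithms. Perturbing in the null space of the information, and treating adaptive information by Gaussian measures, are standard in information-based complexity [11]. The bumps of Section 6 are those of the usual lower bounds for density estimation [10].

Section 2 defines the rules and Section 3 collects lemmas. Sections 4 and 5 prove the two halves of (1), and Section 6 treats each $\delta$.

The model is as follows. Let $h>0$ belong to $C^r(0,\infty)$, where $r\ge2$ in Case I and $r\ge1$ in Case II. Given $\theta$, an observation has density $e^{-\theta x}\beta(\theta)h(x)$. Put $\lambda=\theta$ in Case I and $\lambda=e^{-\theta}$ in Case II. We decide between $\lambda\le c$ and $\lambda>c$, with $c>0$ in Case II, and a wrong decision costs $|\lambda-c|$. The prior $G$ satisfies $E|\Lambda|<\infty$. The past observations $X_1,\dots,X_n$ and the present one are independent, with density

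$$f=he^{\psi},\qquad e^{\psi(x)}=\int e^{-\theta x}\beta(\theta)\,dG .$$

Let $\alpha(x)=f(x)\{E(\Lambda\mid x)-c\}$, and define $D$ by

$$
\begin{aligned}
D(x)&=c+\psi'(x), & \alpha&=-fD &&\text{(Case I)},\\
D(x)&=\psi(x+1)-\psi(x)-\log c, & \alpha&=cf\,(e^D-1) &&\text{(Case II)}.
\end{aligned}
$$

The function $D$ is nondecreasing, and its sign determines the Bayes action. If a rule takes the other action at $x$ with probability $p_n(x)$, its regret is

$$R_n(h,G)=\int_0^\infty|\alpha(x)|\,p_n(x)\,dx.\tag{2}$$

**2. The empirical Bayes approach when $h$ must be evaluated.** An *$m$-evaluation rule* sees $x$ and then requests, one after another, $m$ numbers $h^{(j)}(y)$ with $y>0$ and $0\le j\le r$. A derivative may be requested at $y$ only after all those of lower order at $y$. Each request is a Borel function of $x$, a random seed and the earlier answers. The action is a Borel function of $x$, the seed, the answers and $X_1,\dots,X_n$. The rule has no other access to $h$ or $\beta$. A *sample-guided* rule may let its requests depend on $X_1,\dots,X_n$ as well.

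Fix nondegenerate compact intervals $J$ and $I$ in $(0,\infty)$, with $J\cup(J+1)$ in the interior of $I$. Let $\mathcal P$ consist of the pairs $(h,G)$ for which $D$ has a zero $x_G\in J$ and, on $I$,

$$|(\log f)^{(j)}|\le M\quad(0\le j\le r),\qquad |\psi'|\le M,\qquad M^{-1}\le\psi''\le M.$$

Since $\psi''$ is the posterior variance of $\theta$, every pair with nondegenerate $G$ and threshold in $J$ qualifies for some $M$. We assume that $M$ is sufficiently large in terms of $r,c,I,J$. Write $\mathcal R_{n,m}$ for the infimum of $\sup_{\mathcal P}R_n$ over $m$-evaluation rules, and $\mathcal R^*_{n,m}$ for the infimum over sample-guided ones.

Throughout, $n$ is large. Constants, including those in $\lesssim$ and $\asymp$, may depend on $r,c,I,J,M$. They depend on $m$ only when $m$ is said to be fixed. On $\mathcal P$,

$$|\alpha(x)|\asymp|D(x)|\asymp|x-x_G|,\qquad x\in J.\tag{3}$$

Put

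$$b=1/\lceil n^{1/(2r+1)}\rceil,\qquad \sigma=b^r,\qquad\text{so that}\quad 1\lesssim nb\sigma^2\le1 .$$

Let $\hat f$ be the kernel estimate of $f$ with bandwidth $b$. We use a smooth kernel $\Omega$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r$. Let $\bar f$ be $\hat f$ truncated to $[e^{-M-1},e^{M+1}]$, and set

$$\hat\psi(y)=\log\bar f(y)-\log h(y),\qquad u=\hat f/f-1 .$$

Each value of $\hat\psi$ costs one evaluation. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. If $[y-b,y+b]\subset I$, Taylor's theorem and Rosenthal's inequality give the usual bounds

$$\|u(y)\|_8\lesssim\sigma,\qquad \|\hat f'(y)-f'(y)\|_4\lesssim\sigma/b.\tag{4}$$

Considering $|u|\le\frac12$ and $|u|>\frac12$ separately, we also have

$$|\hat\psi-\psi|\lesssim|u|,\qquad|\hat\psi-\psi-u|\lesssim u^2\qquad\text{on } I.\tag{5}$$

**3. Preliminary lemmas.** We use two classical inequalities [3, Chapter 4]. Bernstein's inequality states that $\int|Q'|\le N\int|Q|$ over a period, for a trigonometric polynomial $Q$ of degree $N$. Markov's inequality states that $\sup|g'|\le2d^2\sup|g|$ on $[0,1]$, for a polynomial $g$ of degree $d$.

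LEMMA 1. *Let $(h,G)\in\mathcal P$, and suppose $\|\hat D(x)-D(x)\|_4\le\varepsilon$ for all $x\in J$. The rule which follows the sign of $\hat D$ on $J$, and takes the known Bayes action off $J$, has regret $\lesssim\varepsilon^2$.*

PROOF. On $J$ we have $p_n\le\min(1,\varepsilon^4/D^4)$. Insert this and (3) in (2). ∎

LEMMA 2. *There is a constant $s_0>0$ with the following property. For every pair in $\mathcal P$ and $y_0\in J\cup(J+1)$, we have $[y_0-s_0,y_0+s_0]\subset I$, and the Taylor polynomial $q$ of degree $K$ of $\psi$ at $y_0$ satisfies*

$$|\psi(y)-q(y)|\le2(s/s_0)^{K+1}\qquad\text{for } |y-y_0|\le s\le s_0/2 .$$

PROOF. The Laplace transform $\xi=e^\psi$ is holomorphic in the right half-plane. For $\operatorname{Re}y\in I$ we have $|\xi(y)|\le\xi(\operatorname{Re}y)\lesssim\xi(y_0)$. By Cauchy's estimate, $|\xi/\xi(y_0)-1|\le\frac12$ on a disc of some fixed radius $s_0$ about $y_0$. On this disc $\psi$ is holomorphic and $|\psi-\psi(y_0)|\le1$. Hence its $k$th Taylor coefficient, $k\ge1$, is at most $s_0^{-k}$ in modulus. ∎

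LEMMA 3. *Let $i\in\{0,1\}$ and $y_0\in J\cup(J+1)$. Suppose that*

$$K\ge1,\qquad 8(K+1)\le m,\qquad bK\le s\le s_0/2,\qquad (s/s_0)^{K+1}\le n^{-1/2}.$$

*Then $\psi^{(i)}(y_0)$ can be estimated from the sample and at most $m$ values of $h$, at points independent of the sample, with squared $L^4$ error*

$$\lesssim (K/s)^{2i}\Big(\frac{\sigma^2}{m}+\frac{K}{ns}\Big)\qquad\text{uniformly on }\mathcal P.$$

PROOF. We construct a reproducing kernel, bound the error of its integral against $\hat\psi$, and then approximate that integral with $m$ evaluations.

Put $N=K+1$ and $V=2F_{2N}-F_N$, where $F_N(\varphi)=\sum_{|k|<N}(1-|k|/N)\cos k\varphi\ge0$ is Fejér's kernel. Then $V$ has degree less than $2N$ and reproduces trigonometric polynomials of degree $N$. By Bernstein's inequality, $\int|V^{(j)}|\lesssim K^j$ for $j\le2$. Let $\kappa=0$ off $[-1,1]$, and

$$\kappa(\sin\varphi)=\frac{(-1)^i}{2\pi}\{V^{(i)}(\varphi)-V^{(i)}(\pi-\varphi)\},\qquad|\varphi|\le\pi/2 .$$

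If $q$ is a polynomial of degree at most $K$ and $Q(\varphi)=q(\sin\varphi)\cos\varphi$, then

$$\int\kappa q=\frac{(-1)^i}{2\pi}\int_{-\pi/2}^{3\pi/2}V^{(i)}Q=Q^{(i)}(0)=q^{(i)}(0).$$

Since $\kappa(\pm1)=0$, the function $\kappa$ is absolutely continuous on the line. Put $\kappa_s(y)=s^{-1-i}\kappa((y-y_0)/s)$ and $B=(K/s)^i$. Then

$$\int|\kappa_s|\lesssim B,\qquad\sup|\kappa_s|\le\int|\kappa_s'|\lesssim BK/s.\tag{6}$$

The same bounds hold for $\kappa_s/f$.

By Lemma 2, (4) and (5), the quantity $\int\kappa_s\hat\psi-\psi^{(i)}(y_0)$ differs from $\int\kappa_su$ by a term of $L^4$ norm $\lesssim B(n^{-1/2}+\sigma^2)\lesssim Bn^{-1/2}$. If $F'=f$, then $E\hat f-f$ is the derivative of

$$\int\Omega(t)\{F(y+bt)-F(y)\}\,dt=O(b^{r+1}).$$

Integration by parts and $bK\le s$ therefore give

$$\Big|E\int\kappa_su\Big|\lesssim \sigma bBK/s\lesssim B\{K/(ns)\}^{1/2}.$$

Moreover, $\int\kappa_s\hat f/f$ is an average of $n$ independent terms. By (6), these have second moment $\lesssim B^2K/s$ and modulus $\lesssim BK/s$. As $K/s\le n$, the fourth central moment of the average is $\lesssim B^4\{K/(ns)\}^2$. Thus

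$$\Big\|\int\kappa_s\hat\psi-\psi^{(i)}(y_0)\Big\|_4\lesssim B\{K/(ns)\}^{1/2}.\tag{7}$$

Now let $\varphi_l=2\pi l/(4N)$, and spend $4N\le m/2$ evaluations on

$$\tilde\psi(y_0+s\sin\varphi)=\frac1{4N}\sum_{l=1}^{4N}V(\varphi-\varphi_l)\,\hat\psi(y_0+s\sin\varphi_l),\qquad|\varphi|\le\pi/2 .$$

The equally spaced quadrature is exact below degree $4N$. So this formula reproduces polynomials of degree $K$, and its absolute weights sum to at most 3. Lemma 2, (4) and (5) yield $\|\hat\psi(y)-\tilde\psi(y)\|_4\lesssim\sigma$ for $|y-y_0|\le s$.

Finally, draw $m'=\lfloor m/2\rfloor$ independent points $Y_l$ with density proportional to $|\kappa_s|$. Our estimate is

$$\int\kappa_s\tilde\psi+\frac{\int|\kappa_s|}{m'}\sum_l\operatorname{sgn}\kappa_s(Y_l)\,(\hat\psi-\tilde\psi)(Y_l).$$

Given the sample, its mean is $\int\kappa_s\hat\psi$ and its fourth central moment is $\lesssim m^{-2}B^3\int|\kappa_s|(\hat\psi-\tilde\psi)^4$. The last expression has expectation $\lesssim B^4\sigma^4/m^2$. Together with (7), this proves the lemma. ∎

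The next lemma will allow a perturbation to depend on the requests that a rule actually makes.

LEMMA 4. *Suppose $m$ affine functions of $\omega\in\mathbb R^N$ are evaluated in turn, each chosen as a Borel function of the preceding values. Let $\tau(\omega)\in\mathbb R^N$ be a Borel function of the $m$ values, annihilated by the linear parts of the functions chosen at $\omega$. Then the maps $\Theta_\pm\omega=\omega\pm\tau(\omega)$ leave the values unchanged, are mutually inverse, and preserve Lebesgue measure.*

PROOF. The first assertion follows by induction on the step, and it implies the second.

For the third, orthonormalize the linear parts as they occur, skipping dependent ones. After the last step, complete them to a basis $e_1,\dots,e_N$ by a fixed Borel procedure. With $s_i=\langle e_i,\omega\rangle$, each $e_i$ is a Borel function of $s_1,\dots,s_{i-1}$. The map $\omega\mapsto s$ is therefore a norm-preserving Borel bijection. By successive conditioning it preserves the standard normal law. Since that law has a positive radial density, the map preserves Lebesgue measure.

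In the coordinates $s$, the set where the evaluated linear parts have rank $k$ is of the form $B_k\times\mathbb R^{N-k}$. On it, $\Theta_\pm$ translates the last $N-k$ coordinates by a function of the first $k$. Fubini's theorem completes the proof. ∎

**4. Attainable rates.**

THEOREM 1. *In each of the three ranges in* (1), $\mathcal R_{n,m}\lesssim\rho_{n,m}$.

PROOF. By Lemma 1 it suffices to estimate $D(x)$, $x\in J$, with squared $L^4$ error $\lesssim\rho_{n,m}$.

Consider Case I with $m$ fixed. The estimate $c+\hat f'(x)/\bar f(x)-v(x)$ uses two evaluations, and by (4) its error is $\lesssim b^{r-1}$.

For a second estimate, choose distinct $t_1,\dots,t_m\in[-1,1]$ such that $\prod_l(t-t_l)$ has derivative zero at $0$. Rolle's theorem and a translation provide such points. Lagrange interpolation gives weights $a_l$ with $\sum a_lq(t_l)=q'(0)$ whenever $\deg q<m$. This identity also holds for $\prod_l(t-t_l)$, and hence whenever $\deg q\le m$. By Lemma 2, the estimate $c+s^{-1}\sum a_l\hat\psi(x+st_l)$ has error $\lesssim\sigma/s+s^m$. With $s=\sigma^{1/(m+1)}$, this is of order $b^{rm/(m+1)}$. The better of the two estimates gives the first line of (1).

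If $m\ge\log n$, use Lemma 3 with $K=\lfloor(\log n)/20\rfloor$ and $s=e^{-20}s_0$. In Case I take $i=1$ and $y_0=x$. In Case II take $i=0$, and spend $\lfloor m/2\rfloor$ evaluations for each of $x$ and $x+1$.

There remains Case II with $m<\log n$. If $m\ge32(r+1)$, proceed in the same way with $K=2r+1$ and $s=s_0b^{1/2}$. Then $K/(ns)\asymp\sigma^2b^{1/2}\lesssim\sigma^2/m$. For smaller $m$, use $\hat\psi(x+1)-\hat\psi(x)-\log c$. ∎

**5. Lower bound theorems.** The idea is to add a polynomial in $e^{-y}$ to $\psi$. Away from the evaluation points we compensate in $h$, so that the sample cannot detect the change. Near those points we let $f$ absorb it, so that the evaluations cannot detect it. We need a single family of pairs in which this can be done wherever the rule looks.

Write $z=e^{-y}$. Take a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $j=0,\dots,1/b$ put $\chi_j(z)=\chi(z/b-j)$, and call $[(j-1)b,(j+1)b]$ *cell $j$*. Given a degree $d\ge1$ and a vector $\omega=((a_k),(\zeta_{jk}))$, where $0\le k\le d$, define

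$$
\begin{aligned}
P(z)&=\sum_{k\ge0}2^{-k}z^k+\eta_0\sum_{k=0}^da_k2^{-k}z^k,\\
U(z)&=\sigma\sum_j\chi_j(z)\sum_{k=0}^d\zeta_{jk}\Big(\frac{z-jb}{2b}\Big)^k,\\
\log h(y)&=(\theta_0-1)y+U(z)-P(z).
\end{aligned}\tag{8}
$$

The constants $\theta_0$ and $\eta_0\in(0,\frac12]$ are chosen below.

Suppose all coordinates of $\omega$ lie in $[-1,1]$. Then $e^{P(z)}=\sum_l\mu_lz^l$ with $\mu_l\ge0$. Put $Z=\int_0^1e^U$, and let $G$ give mass $\mu_l/\{Z\beta(\theta_0+l)\}$ to $\theta=\theta_0+l$. We obtain

$$\psi(y)=-\theta_0y+P(z)-\log Z,\qquad f(y)=e^{-y+U(z)}/Z.\tag{9}$$

As $f$ integrates to one, $G$ is a probability. Also $E|\Lambda|<\infty$, because $\theta\ge\theta_0$ and $\psi'$ is bounded.

Put $z_x=e^{-x}$. For a polynomial $g$, let $\ell_xg=-z_xg'(z_x)$ in Case I and $\ell_xg=g(z_x/e)-g(z_x)$ in Case II. Then

$$D(x)=D_0(x)+\eta_0\sum_{k=1}^da_k2^{-k}\ell_x(z^k),\qquad|\ell_x(z^k)|\le k,\tag{10}$$

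where $D_0$ is strictly increasing and does not depend on $\omega$. Choose $\theta_0$ so that $D_0$ vanishes at the midpoint of $J$. Then choose $\eta_0$ so small that $D$ always changes sign in $J$.

On $[0,1]$, the derivatives of $U$ up to order $r$ are $\lesssim\sum_k(k+1)^r2^{-k}$. Also $z/4\le\psi''\lesssim1$. Hence all these pairs lie in $\mathcal P$, for an $M$ independent of $n$ and $d$.

Call $e^{-y}$ the *node* of a request at $y$, and list the nodes $t_1,\dots,t_m$ with repetitions. If $h^{(j)}(y)$ is requested, its node occurs at least $j+1$ times. A cell is *visited* if it contains a node, so at most $3m$ cells are visited.

LEMMA 5. *In each range of* (1) *there is a degree $d\lesssim\log n$ with the following property. Let $x\in J$, $0<\eta\le1$ and $\varepsilon=\eta\rho_{n,m}^{1/2}$. To each list of nodes one can assign, measurably, a polynomial $g=\sum_{k\le d}g_kz^k$ and a set $S$ of visited cells such that:*

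(i) $\ell_xg=2\varepsilon$;

(ii) *$(1-\sum_{j\in S}\chi_j)g$ vanishes at every node, to at least the multiplicity of that node;*

(iii) *$(d+1)2^k|g_k|\lesssim\eta$ for all $k$;*

(iv) *the numbers $\tau_{jk}=g^{(k)}(jb)(2b)^k/(k!\,\sigma)$, $j\in S$, satisfy $\tau_{jk}^2\le\eta^2W_{jk}$. Here the $W_{jk}$ do not depend on the nodes, and $\sum_{j\ \mathrm{visited}}\sum_kW_{jk}\lesssim1$ for every list.*

*For fixed $m$, in either case, $d$ may be taken independent of $n$.*

PROOF. Consider first Case I with $m$ fixed. Put $s=\max(b,\sigma^{1/(m+1)})$, so that $\varepsilon\asymp\eta\sigma/s$. Call a node near if $|t_i-z_x|\le s$, and far otherwise. Let $S$ consist of the cells containing a near node, let $d=m+1$, and put

$$g(z)=-\frac{2\varepsilon}{z_x}(z-z_x)\prod_{t_i\ \mathrm{far}}\Big(1-\frac{z-z_x}{t_i-z_x}\Big).$$

Then (i) holds. So does (ii), because $g$ has the required zeros at far nodes and $\sum_S\chi_j=1$ in a neighborhood of each near node. The coefficients of $g$ are $\lesssim\varepsilon s^{-m}\lesssim\eta$, which is (iii). For $j\in S$ we have $|jb-z_x|\le2s$, and so $|g^{(k)}(jb)|\lesssim\varepsilon s^{1-k}\lesssim\eta\sigma b^{-k}$. Thus (iv) holds with constant $W_{jk}$.

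In the other two ranges let $S$ consist of all visited cells, which ensures (ii). Let $K$ be the largest odd integer not exceeding $(\log n)/20$, and let $d=2K$. With $T_K$ the Chebyshev polynomial and $t=z-z_x$, put

$$g=A\,\frac{T_K(t)^2}{Kt}\quad\text{(Case I)},\qquad g=A\,\frac{T_K(t)}{Kt}\quad\text{(Case II)},$$

where $A$ is determined by (i). Since $|T_K(t)|\le\min(1,K|t|)$ on $[-1,1]$,

$$|g(z)|\le|A|\min\{1,(K|t|)^{-1}\}\qquad\text{on }[0,1].\tag{11}$$

We have $|T_K'(0)|=K$. Hence $|A|\asymp\varepsilon/K$ in Case I. In Case II, (11) gives $|g(z_x/e)|\le|A|/2$ for large $K$, so $|A|\asymp\varepsilon$. In both cases

$$A^2\asymp\eta^2\Big(\frac{\sigma^2}m+\frac Kn\Big)\asymp\frac{\eta^2\sigma^2}{\min\{m,(bK)^{-1}\}}.\tag{12}$$

The absolute coefficients of $T_K$ sum to at most $3^K$. Consequently $(d+1)2^k|g_k|\le432^K|A|$. This gives (iii), because $432^K\le n^{1/3}$ and $|A|\lesssim\eta\sigma\le\eta n^{-1/3}$.

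The polynomial $g$ does not depend on the nodes, so we may define $\tau_{jk}$ for all $j$ and take $W_{jk}=\tau_{jk}^2/\eta^2$. Markov's inequality gives $|\tau_{jk}|\le(4bd^2)^k|A|/\sigma$. Using (11) for $k=0$, we find

$$\sum_k\tau_{jk}^2\lesssim\frac{A^2}{\sigma^2}\Big[\min\{1,(K|jb-z_x|)^{-2}\}+b\Big].$$

The brackets sum to $O(m)$ over the visited cells and to $O((bK)^{-1})$ over all cells. Now (iv) follows from (12).

In Case II with $m$ fixed, the same argument works with $K$ a sufficiently large odd constant, since (12) remains true. ∎

THEOREM 2. *In each of the three ranges in* (1),

$$\mathcal R_{n,m}\gtrsim\rho_{n,m}\qquad\text{and}\qquad\mathcal R^*_{n,m}\gtrsim\rho_{n,m}/\log n .$$

PROOF. Put $\nu=1$ for the first assertion and $\nu=\lceil\log n\rceil$ for the second. Make the coordinates of $\omega$ independent. Let each $a_k$ be uniform on $[-1,1]$, and let each $\zeta_{jk}$ have density proportional to $\cos^{2\nu}(\pi t/2)$ on $(-1,1)$. Denote their joint density by $\Pi$.

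Take $\eta=\eta_1\nu^{-1/2}$, where $\eta_1$ is a small constant, and put $\varepsilon=\eta\rho_{n,m}^{1/2}$. We shall find a fixed interval $J_0\subset J$ such that

$$\Pr\{\text{the rule errs at }x,\ \ \varepsilon\le|D(x)|\le3\varepsilon\}\gtrsim\varepsilon,\qquad x\in J_0.\tag{13}$$

Here to err is to take the non-Bayes action, and the probability is over $\omega$, the sample and the seed. By (2) and (3), the average regret is then $\gtrsim\varepsilon^2\asymp\rho_{n,m}/\nu$, as required.

*The distribution of $D(x)$.* Let

$$\mathcal A_0=\Big\{|D(x)|\le\varepsilon,\ \ \max_k|a_k|\le1-\frac1{2d+2}\Big\}.$$

In (10), the modulus of the coefficient of $a_1$ lies between a constant $c_1>0$ and 1, for all $x\in J$. Let $J_0$ be an interval about the midpoint of $J$ on which $|D_0|\le c_1/8$. For $x\in J_0$ we claim that

$$\Pr\{|D(x)|\le3\varepsilon\}\lesssim\varepsilon,\qquad\Pr(\mathcal A_0)\gtrsim\varepsilon.\tag{14}$$

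The first bound follows by integrating over $a_1$. For the second, the restriction on $\max|a_k|$ has probability at least $\frac12$. Given this restriction, the $a_k$ are independent and uniform on an interval containing $[-\frac12,\frac12]$. The terms of (10) with $k\ge2$ then sum to at most $c_1/8$ in modulus with probability bounded below. This bound is uniform in $d$, because $\sum k2^{-k}<\infty$ and so only a bounded number of the $a_k$ need be small. On that event, $|D(x)|\le\varepsilon$ for $a_1$ in a subinterval of $[-\frac12,\frac12]$ of length at least $2\varepsilon$. This proves (14).

*The perturbation.* Fix $x\in J_0$, the sample and the seed. Formula (8) defines $h$ for every real vector $\omega$. The answers are equivalent to the corresponding derivatives of $\log h$, which are affine in $\omega$.

Apply Lemma 5 to the nodes chosen at $\omega$. Let $\tau(\omega)$ have $a$-coordinates $2^kg_k/\eta_0$. Let its $\zeta$-coordinates be $\tau_{jk}$ for $j\in S$, and zero otherwise. Adding $\tau$ adds $g$ to $P$. By Taylor's formula, it adds $\Delta U=g\sum_S\chi_j$ to $U$. By (ii) the answers do not change, and by (i) $D(x)$ increases by $2\varepsilon$.

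Extend $\Theta_\pm$ to triples ($\omega$, sample, seed) by leaving the last two entries fixed. By Lemma 4, these maps preserve the product of Lebesgue measure in $\omega$, Lebesgue measure in the sample, and the law of the seed. With respect to this measure, the triple has density

$$q=\Pi(\omega)\prod_{i=1}^nf_\omega(X_i).$$

Write $q_\pm=q\circ\Theta_\pm$. We next show that $q_+q_-\ge q^2/4$ on an event $\mathcal A\subset\mathcal A_0$ with $\Pr(\mathcal A)\ge\frac12\Pr(\mathcal A_0)$.

*The likelihood.* By (9), $\log f_\omega$ is affine in $\omega$ apart from $-\log Z$. The second derivative of $\log Z$ along $\tau$ is the variance of $\Delta U$ under a bounded density on $[0,1]$. By (iv), on the segment from $\omega-\tau$ to $\omega+\tau$ it is

$$\lesssim\int_0^1(\Delta U)^2\lesssim\sigma^2b\sum_{j\in S}\sum_k\tau_{jk}^2\lesssim\eta^2/n .$$

So for small $\eta_1$ and every sample,

$$\prod_if_{\omega+\tau}(X_i)f_{\omega-\tau}(X_i)\ge\tfrac12\prod_if_\omega(X_i)^2.\tag{15}$$

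*The density $\Pi$.* On $\mathcal A_0$, (iii) keeps the $a$-coordinates of $\omega\pm\tau$ in $[-1,1]$ if $\eta_1$ is small. Put

$$H=\sum_{j\in S}\sum_k\frac{(\pi\tau_{jk}/2)^2}{\cos^2(\pi\zeta_{jk}/2)},\qquad\mathcal A=\mathcal A_0\cap\{\Pi>0,\ \nu H\le\tfrac14\}.$$

On $\mathcal A$ we have $|\tau_{jk}|<(2/\pi)\cos(\pi\zeta_{jk}/2)\le1-|\zeta_{jk}|$ for $j\in S$. The identity $\cos(s+t)\cos(s-t)=\cos^2s-\sin^2t$ therefore gives

$$\Pi(\omega+\tau)\Pi(\omega-\tau)\ge(1-H)^{2\nu}\,\Pi(\omega)^2\ge\tfrac12\Pi(\omega)^2 .$$

With (15), this yields $q_+q_-\ge q^2/4$ on $\mathcal A$.

To bound $\Pr(\mathcal A)$, suppose first that the requests do not depend on the sample, so that $\nu=1$. No answer depends on $(\zeta_{jk})_k$ until cell $j$ has been visited. Hence the event that cell $j$ is visited is determined by the seed and the other coordinates of $\omega$. Since $E\cos^{-2}(\pi\zeta_{jk}/2)=2$, (iv) gives

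$$E(H\mid a)\lesssim\eta^2\sum_{j,k}W_{jk}\Pr(j\text{ visited}\mid a)\lesssim\eta_1^2 .$$

For a sample-guided rule, note instead that $\Pr(|\zeta_{jk}|>\frac12)\lesssim\nu^{1/2}2^{-\nu}$, and that there are $O(n^{1/3}\log n)$ such coordinates. With probability tending to one, independently of $a$, they all lie in $[-\frac12,\frac12]$. In that event (iv) gives $\nu H\lesssim\eta_1^2$.

The event $\mathcal A_0$ depends only on $a$. In either situation, then, $\Pr(\mathcal A)\ge\frac12\Pr(\mathcal A_0)$ for small $\eta_1$.

*Conclusion.* We have $D(x)\in[\varepsilon,3\varepsilon]$ on $\Theta_+\mathcal A$ and $D(x)\in[-3\varepsilon,-\varepsilon]$ on $\Theta_-\mathcal A$. The two images of a point of $\mathcal A$ have the same sample, seed and answers, so the rule errs at one of them. The probability in (13) is thus at least

$$\int_{\mathcal A}\min(q_+,q_-)\ \ge\ \frac14\int_{\mathcal A}\frac{q^2}{q_++q_-}\ \ge\ \frac{\Pr(\mathcal A)^2}{4\int_{\mathcal A}(q_++q_-)}\ \ge\ \frac{\Pr(\mathcal A)^2}{4\Pr\{|D(x)|\le3\varepsilon\}}.$$

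The middle step is the Cauchy–Schwarz inequality. Now (14) gives (13). ∎

The theorems of [4] concern one pair at a time, so we also give a lower bound in that form. Put

$$\Xi(x)=\sup_{0\le t\le1}f(x+t)^{1/2}+\sup_{0\le t\le1}|f^{(r)}(x+t)|.$$

Let $\Xi^*=(1+|v|)\Xi$ in Case I and $\Xi^*(x)=\Xi(x)+w(x)\Xi(x+1)$ in Case II, and define

$$\Gamma_\delta(h,G)=\int_0^\infty|\alpha|^{1-\delta}(\Xi^*)^\delta\,dx .$$

Up to constants, $\Gamma_\delta$ is the sum of the integrals (3.1)–(3.4), or (4.1)–(4.4), of [4], with the window there taken to have length one.

COROLLARY 2.1. *Fix $m\ge2$ and any sequence of $m$-evaluation rules, sample-guided or not. There is a pair in $\mathcal P$, with $\Gamma_\delta<\infty$ for every $\delta\in(0,2)$, such that $R_n\ge\rho_{n,m}/(\log n)^2$ for infinitely many $n$.*

PROOF. Take $d$ independent of $n$, and choose increasing $n_i$ with $\log n_i\ge8^i$. Let $U_i$ be independent random functions as in (8), built for $n_i$ with $\nu=\lceil\log n_i\rceil$. Use $U=\sum_{i\ge1}2^{-i}U_i$ and a single random $P$. The series converges in $C^r[0,1]$ with the same bounds as before, so the resulting pair lies in $\mathcal P$.

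Condition on the $U_l$ with $l\ne i$. Repeat the proof of (13) with the same shifts of the $\zeta$-coordinates and with the shifts of the $a$-coordinates multiplied by $2^{-i}$. This gives (13) at $n=n_i$, with $\varepsilon_i=2^{-i}\varepsilon$ in place of $\varepsilon$ and with constants independent of $i$. Hence

$$Q_i=\int_Jp_{n_i}(x)\,1\{\varepsilon_i\le|D(x)|\le3\varepsilon_i\}\,dx$$

has mean $\gtrsim\varepsilon_i$. By (3), we always have $Q_i\lesssim\varepsilon_i$. So there is a constant $c_2>0$ such that $\Pr(Q_i\ge c_2\varepsilon_i)\ge c_2$ for all large $i$.

With positive probability, infinitely many of these events occur. When the $i$th occurs, $R_{n_i}\gtrsim4^{-i}\rho_{n_i,m}/\log n_i$. This gives the stated inequality for large $i$.

Finally, every pair constructed has $f\asymp e^{-x}$, $|f^{(r)}|\lesssim e^{-x}$ and $|\alpha|\asymp e^{-x}\min(1,|x-x_G|)$, with $v$ and $w$ bounded. Therefore $\Gamma_\delta<\infty$ for $0<\delta<2$. ∎

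**6. Examples showing sharpness for every $\delta$.** Call a rule *local* if its action depends only on the sample, $x$, a seed, and the single number $v(x)$ in Case I or $w(x)$ in Case II. Put $\gamma=r-1$ in Case I and $\gamma=r$ in Case II. In this section no interval for the threshold is assumed, and constants may depend on $\delta$.

THEOREM 3. *Let $0<\delta<2$, and let $M$ be sufficiently large in terms of $r,c,\delta$. The minimax regret of local rules, over all pairs with $E|\Lambda|\le M$ and $\Gamma_\delta\le M$, has exact order $n^{-\delta\gamma/(2r+1)}$.*

PROOF. The upper bound is that of [4]. The bias and variance bounds (30), (32), (36) and (37) there show that the estimate $\alpha_n$ of [4], with bandwidth $b$, satisfies $\|\alpha_n(x)-\alpha(x)\|_2\lesssim b^\gamma\Xi^*(x)$. The constant does not depend on the pair. Since $p_n\le E|\alpha_n-\alpha|^\delta/|\alpha|^\delta$, we get $R_n\lesssim\Gamma_\delta b^{\delta\gamma}$.

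For the lower bound we use a marginal density with a long low plateau. Put

$$p=b^{2\gamma},\qquad L=p^{\delta/2-1},\qquad f_0(y)=e^{-y}+\frac p{1+e^{y-L}} .$$

Then $\int f_0\asymp1$, $\int f_0^{1-\delta/2}\lesssim1$, and $|f_0^{(j)}|\lesssim f_0$ for $j\le r$. Also $f_0\asymp p$ on $[L/2,L]$.

Pack $[L/2,L]$ with disjoint intervals $(y_j,y_j+b)$. Take a smooth $\phi$ supported in $(0,1)$, with $\phi\ge1$ and $\phi'\ge1$ on $[\frac13,\frac23]$. Let

$$f(y)\propto f_0(y)\exp\Big\{b^{r-\gamma}\sum_j\zeta_j\,\phi\Big(\frac{y-y_j}b\Big)\Big\},$$

where the $\zeta_j$ are independent and uniform on $[-1,1]$. Let $\theta_c$ be the value of $\theta$ at which $\lambda=c$. Independently of the $\zeta_j$, choose $\theta=\theta_c\pm\eta$ with equal probabilities, where $\eta\le\frac14$ is a small constant. Let $G$ be the point mass at $\theta$, and let $h(y)=e^{\theta y}f(y)$.

For each of these pairs, $|\alpha|\asymp f\asymp f_0$. The function $v$ is bounded in Case I, and $w$ is bounded in Case II. Moreover,

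$$|f^{(r)}|\lesssim f_0+pb^{-\gamma}1_{[L/2,L]}\lesssim f_0^{1/2}.$$

Since $f_0$ decreases, $\Xi^*\lesssim f_0^{1/2}$. Thus $\Gamma_\delta\lesssim\int f_0^{1-\delta/2}\lesssim1$, and the pairs belong to the class.

Let $x$ lie in the middle third of the $j$th interval, and condition on all $\zeta_l$ with $l\ne j$. The number $v(x)$ in Case I, or $-\log w(x)$ in Case II, has the form

$$\text{constant}+\theta+k\zeta_j,\qquad|k|\ge1 .$$

It therefore takes the same value at $(\theta_c-\eta,\ \zeta_j)$ and at $(\theta_c+\eta,\ \zeta_j-2\eta/k)$. Both points are admissible when $|\zeta_j|\le\frac12$, and their Bayes actions are opposite.

The Kullback–Leibler divergence between their marginal densities is $\lesssim\eta^2b^{2(r-\gamma)}pb\le\eta^2/n$. For small $\eta$, Pinsker's inequality puts the two laws of the sample within $\frac12$ in total variation. The two error probabilities then sum to at least $\frac12$. Integrating over $|\zeta_j|\le\frac12$ shows that the average of $p_n(x)$ is at least $\frac18$.

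The middle thirds have total length $\asymp L$, and $|\alpha|\asymp p$ on them. By (2), the average regret is $\gtrsim pL=b^{\delta\gamma}$. ∎

**7. Concluding remarks.** The dependence on $r$ in [4] is the price of consulting the carrier only through $v(x)$ or $w(x)$. Our lower bounds are compatible with [7] and [8], because there $h$ is fixed and fully known, while here it varies and is learned only by evaluation.

The exponents are easy to compare in an example. For $r=3$ in Case I, the minimax regret on $\mathcal P$ has order $n^{-4/7}$, $n^{-9/14}$ and $n^{-24/35}$ for $m=2,3,4$. As $m$ increases, the exponent tends to $6/7$, which Case II already attains with two evaluations. To go beyond $6/7$ in either case, $m$ must grow like a power of $n$.

Two finer questions are not settled here. In Case I with $m\to\infty$ and $m<\log n$, monotonicity in $m$ gives $\mathcal R_{n,m}=n^{-2r/(2r+1)+o(1)}$, but we have not found the exact order. For sample-guided rules, our upper and lower bounds differ by a factor $\log n$.
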